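\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Finf}{F_{\mathrm{inf}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmax}{argmax}

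\begin{document}

\title{Variational Transport: A Short Proof of Convergence\\ via Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational transport minimizes a functional of a probability distribution by fitting a dual function to a set of particles and moving the distribution against the gradient of that function. The main theorem of Yang, Zhang, Chen, and Wang (2020) states that, under smoothness and a Polyak--\L{}ojasiewicz (PL) condition, the method converges linearly up to a statistical error. We give a short and self-contained proof, with the same contraction factor, statistical error, and success probability. A single monotonicity inequality controls both the error and the norm of the fitted function. It replaces the linearization, the fixed-point argument, and the bias--variance decomposition of the original proof, and it removes the assumptions on higher derivatives that these require. Our proof uses the PL inequality only at the iterates. This extra generality matters: we show separately that the original hypotheses, which impose the inequality at every distribution, hold only for constant objectives.
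\end{abstract}

\section{Introduction}

Many tasks in sampling, inference, and generative modeling ask for a probability density $p$ on a domain $\cX$ that minimizes a functional $F(p)$. Often the functional is given by a variational formula,
\begin{equation}\label{eq:F}
F(p)=\sup_{f\in\cH}\Bigl\{\int f\ud p-F^*(f)\Bigr\},
\end{equation}
where $\cH$ is a class of functions and $F^*$ is convex. If the supremum is attained at $f_p$, then $-\nabla f_p$ is the direction of steepest descent in the Wasserstein geometry. The variational transport algorithm of \citet{yang2020} estimates $f_p$ from $N$ particles and takes a step in the estimated direction.

The main theorem of that paper treats the case where $\cH$ is a reproducing kernel Hilbert space (RKHS) and $f_p$ has regularity $\beta\in(1,2)$ relative to $\cH$. It bounds the suboptimality after $k$ steps by a term that decays geometrically in $k$, plus an error of order $(\log N/N)^{(\beta-1)/(\beta+1)}$. The main difficulty is a mismatch of norms. The functional $F^*$ is strongly convex only in $L^2$, whereas gradients are controlled by the stronger RKHS norm. The original proof bridges this gap with two auxiliary functions, a regularized population solution and its linearization, which it compares by a Taylor expansion and the contraction mapping theorem. This takes three derivatives of $F^*$ and a separate assumption on the linearization error.

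We show that neither auxiliary function is needed. Let $m_p$ and $\hat m$ be the kernel mean embeddings of $p$ and of the particles. The target $f_p$ and its penalized estimate $\tilde f$ satisfy
\[
\cD F^*(f_p)=m_p,\qquad \cD F^*(\tilde f)+\lambda\tilde f=\hat m .
\]
We subtract these equations and take the inner product with $\tilde f-f_p$. The Cauchy--Schwarz inequality then gives the statistical rate. The same inequality, with $p$ replaced by a density close to the particles, bounds the norm of $\tilde f$ for every sample. As a result, every step of the algorithm is an optimal transport, and the usual descent argument applies.

\vspace{5pt}
\noindent{\bf Our Contribution.} First, we prove the convergence theorem of \citet{yang2020} in full, with an explicit constant and under weaker hypotheses (Theorem~\ref{thm:main}). We use no result from that paper. Beyond basic analysis, our only tools are the spectral theorem for compact operators and McDiarmid's inequality. Second, we show in a few lines that the original hypotheses force $F$ to be constant (Proposition~\ref{prop:constant}). This gives a still shorter proof of the original statement, but one that says nothing about the algorithm. The proof of Theorem~\ref{thm:main} does not use it, and applies to nonconstant objectives (Example~\ref{ex}).

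\vspace{5pt}
\noindent{\bf Related Works.} Variational transport has been extended to zero-sum games \citep{liu2021}, constrained domains \citep{nguyen2023a}, and nonsmooth regularizers \citep{nguyen2023b}. For the theorem considered here, we know of no proof other than the original one.

Our statistical argument comes from the theory of inverse problems, where the equation for $\tilde f$ is known as the Lavrentiev regularization of a monotone equation \citep{tautenhahn2002}. Testing this equation against the error is a standard step there, as is the norm bound that it gives for exact data. The closest work is that of \citet{hofmann2016}. Our estimate \eqref{eq:det} could be deduced, up to constants, from their Theorem~5 by verifying a variational source condition. We prove it directly, splitting an inner product across a Hilbert scale as in \citet[Lemma~3.3]{egger2018}. What we add is the observation that this method replaces the whole statistical analysis of variational transport and also justifies its stepsize.

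The remaining ingredients are also classical. The descent argument goes back to \citet{polyak1963}, and we use its form for biased gradients; see \citet{ajalloeian2020}. We verify the optimality of a transport map by the easy half of Kantorovich duality \citep[Chapter~5]{villani2009}, and we apply McDiarmid's inequality to mean embeddings as in \citet{gretton2012}.

Finally, global PL conditions are known to be restrictive. See \citet{boumal2026} and \citet{masiha2026} for finite-dimensional results, and \citet{rosenzweig2026} for obstructions in Wasserstein space for energy kernels. Proposition~\ref{prop:constant} adapts the elementary fact that a PL function on a compact manifold without boundary is constant. We have not seen it noted for variational transport.

\vspace{5pt}
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $\Lip$ for the Lipschitz constant, and $T_\sharp p$ for the image of $p$ under a map $T$. A density is identified with its measure. Without subscripts, $\la\cdot,\cdot\ra$ and $\|\cdot\|$ refer to $\cH$, and $\cD$ is the Fr\'echet gradient in $\cH$.

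\section{Background}

As in \citet[\S3.2]{yang2020}, the domain is periodic. Thus $\cX=\RR^d/\Lambda$ for a full-rank lattice $\Lambda$, and we regard functions on $\cX$ as periodic functions on $\RR^d$.

\subsection{Wasserstein Space}

Let $\cP_2(\cX)$ be the set of probability densities on $\cX$. The Wasserstein distance is given by
\begin{equation}\label{eq:W}
W_2^2(p,q)=\inf\bigl\{\EE|V|^2 : X\sim p,\ X+V\sim q\bigr\},
\end{equation}
where $(X,V)$ is a random element of $\cX\times\RR^d$. When the minimizer is unique and has the form $V=v(X)$, the geodesic from $p$ to $q$ is $t\mapsto(\id+tv)_\sharp p$, and we write $\Exp_p^{-1}(q)=v$. This is always the case for densities \citep{mccann2001}, although we check it directly in the one case that we use.

Let $\la\cdot,\cdot\ra_p$ and $\|\cdot\|_p$ be the inner product and norm of $L^2(p;\RR^d)$. The tangent space at $p$ is the closure of $\{\nabla u:u\in C^\infty(\cX)\}$ in this norm. (\citet{yang2020} denote the tangent vector $\nabla u$ by $-\mathrm{div}(p\nabla u)$.) The gradient of a differentiable functional $F$ is the tangent vector $\grad F(p)$ such that
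\begin{equation}\label{eq:graddef}
\frac{\mathrm d}{\mathrm dt}F\bigl((\id+t\nabla u)_\sharp p\bigr)\Big|_{t=0}=\la\grad F(p),\nabla u\ra_p\qquad\text{for all }u\in C^\infty(\cX).
\end{equation}

\subsection{Reproducing Kernel Hilbert Space}

Let $\cH$ be an RKHS on $\cX$ with kernel $\mathsf k$ and feature map $\Phi(x)=\mathsf k(x,\cdot)$, so that $f(x)=\la f,\Phi(x)\ra$. The following assumption is in force throughout.

\begin{assumption}\label{as:kernel}
There are constants $C_1,C_2,C_3>0$ such that $\|\Phi(x)\|\le C_1$, $\|\partial_j\Phi(x)\|\le C_2$, and $\|\partial^2_{ij}\Phi(x)\|\le C_3$ for all $x\in\cX$ and $1\le i,j\le d$.
\end{assumption}

It follows that every $f\in\cH$ is continuously differentiable, with
\begin{equation}\label{eq:embed}
\sup|f|\le C_1\|f\|,\qquad \sup|\nabla f|\le\sqrt d\,C_2\|f\|,\qquad \Lip(\nabla f)\le d\,C_3\|f\|.
\end{equation}
Indeed, on the span of the features these bounds follow from the reproducing property and the Cauchy--Schwarz inequality, and they pass to limits in $\cH$. The mean embedding $m_p=\int\Phi\ud p$ satisfies $\la m_p,f\ra=\int f\ud p$.

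The operator $f\mapsto\int f(x)\Phi(x)\ud x$ on $\cH$ has finite trace, and its quadratic form is $\|f\|_{L^2}^2=\int f^2\ud x$. Hence $\cH$ has an orthonormal basis of eigenvectors, with eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$. These are the nonzero eigenvalues of the integral operator of $\mathsf k$. If $f$ has coordinates $f_i$ in this basis, then
\begin{equation}\label{eq:norms}
\|f\|_{L^2}^2=\sum_i\mu_if_i^2,\qquad \|f\|^2=\sum_if_i^2,\qquad \|f\|_{\cH^\beta}^2=\sum_i\mu_i^{1-\beta}f_i^2,
\end{equation}
where the last formula defines the norm of the power space $\cH^\beta$.

\section{The Variational Transport Algorithm}

Let $F^*\colon\cH\to\RR$ be convex and Fr\'echet differentiable, let $F$ be given by \eqref{eq:F}, and let $\Finf$ be the infimum of $F$ over $\cP_2(\cX)$. Given $\lambda>0$ and particles $x_1,\dots,x_N\in\cX$, define
\begin{equation}\label{eq:est}
\hat m=\frac1N\sum_{i=1}^N\Phi(x_i),\qquad \tilde f=\argmax_{f\in\cH}\Bigl\{\la\hat m,f\ra-F^*(f)-\frac\lambda2\|f\|^2\Bigr\}.
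\end{equation}
The maximizer exists and is unique, because the objective is continuous and strongly concave.

We study the version of the algorithm analyzed by \citet[\S4.2]{yang2020}, which uses fresh particles at each step. It starts from $p_0\in\cP_2(\cX)$. At step $k$, it draws $N$ independent particles from $p_k$, computes $\tilde f_k$ by \eqref{eq:est}, and sets
\begin{equation}\label{eq:iter}
p_{k+1}=(\id-\alpha\nabla\tilde f_k)_\sharp p_k .
\end{equation}
The next two propositions identify \eqref{eq:iter} as an inexact gradient step. Both have counterparts in \citet[\S3.2]{yang2020}, and we give shorter proofs.

\begin{proposition}[Gradient of the Objective]\label{prop:grad}
If $F$ is differentiable at $p$ and the supremum in \eqref{eq:F} is attained at $f_p$, then $\grad F(p)=\nabla f_p$.
\end{proposition}
\begin{proof}
The argument is in \S\ref{pf:grad}.
\end{proof}

\begin{proposition}[Small Gradient Steps Are Optimal]\label{prop:push}
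Let $p\in\cP_2(\cX)$, and let $u\in C^1(\cX)$ satisfy $\Lip(\nabla u)<1$. Then $q=(\id+\nabla u)_\sharp p$ belongs to $\cP_2(\cX)$, and we have $\Exp_p^{-1}(q)=\nabla u$ and $W_2(p,q)=\|\nabla u\|_p$.
\end{proposition}
\begin{proof}
The argument is in \S\ref{pf:push}.
\end{proof}

\section{Theoretical Results}

We bound the error and the norm of $\tilde f$ in \S\ref{sec:stat}, state the convergence theorem in \S\ref{sec:opt}, and examine its PL hypothesis in \S\ref{sec:pl}.

\subsection{Statistical Analysis}\label{sec:stat}

We need two assumptions on the dual problem.

\begin{assumption}\label{as:convex}
There is $\kappa>0$ such that, for all $f,g\in\cH$,
\[
F^*(f)-F^*(g)-\la\cD F^*(g),f-g\ra\ge\frac\kappa2\|f-g\|_{L^2}^2 .
\]
\end{assumption}

\begin{assumption}\label{as:source}
There are $\beta\in(1,2)$ and $R>0$ such that, for every $p\in\cP_2(\cX)$, the supremum in \eqref{eq:F} is attained at a function $f_p$ with $\|f_p\|_{\cH^\beta}\le R$.
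\end{assumption}

We use the abbreviations
\[
a=\frac{\beta-1}{\beta+1},\qquad \eta=C_1\sqrt{\frac{\log N}{N}},\qquad B=\mu_1^{(\beta-1)/2}R,\qquad H_0=2d\,C_3B .
\]
By \eqref{eq:norms}, we have $\|f_p\|\le B$ for every $p$.

\begin{theorem}[Error of the Estimator]\label{thm:stat}
Suppose that Assumptions~\ref{as:convex} and~\ref{as:source} hold. Draw $N\ge2$ independent particles from $p\in\cP_2(\cX)$, and let
\begin{equation}\label{eq:lambda}
\lambda=\kappa^a(\eta/R)^{1-a}.
\end{equation}
Then $\|\tilde f-f_p\|\le5R^{1-a}(\eta/\kappa)^a$ with probability at least $1-N^{-2}$.
\end{theorem}

\begin{lemma}[Norm of the Estimator]\label{lem:norm}
Under Assumptions~\ref{as:convex} and~\ref{as:source}, we have $\|\tilde f\|\le B$ for every $\lambda>0$ and every set of particles.
\end{lemma}
\begin{proof}
Both results are proved in \S\ref{pf:stat}.
\end{proof}

\subsection{Optimization Theory}\label{sec:opt}

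Our last assumption concerns the objective.

\begin{assumption}\label{as:smooth}
The functional $F$ is differentiable, and there is $L>0$ such that, for all $p,q\in\cP_2(\cX)$,
\[
F(q)\le F(p)+\la\grad F(p),\Exp_p^{-1}(q)\ra_p+\frac L2W_2^2(p,q).
\]
\end{assumption}

Fix $\mu\in(0,L]$. The PL inequality at a density $p$ reads
\begin{equation}\label{eq:pl}
\mu\,[F(p)-\Finf]\le\|\grad F(p)\|_p^2 .
\end{equation}

\begin{theorem}[Linear Convergence up to Statistical Error]\label{thm:main}
Suppose that Assumptions~\ref{as:kernel}, \ref{as:convex}, \ref{as:source}, and~\ref{as:smooth} hold. Run \eqref{eq:iter} for $K\ge1$ steps with $N>K$ particles, with $\lambda$ as in \eqref{eq:lambda}, and with $0<\alpha\le\min\{1/L,\,1/H_0\}$. Let $\rho=1-\alpha\mu/2$ and
\[
\Err=\frac{25}{2}\,\alpha\,d\,C_2^2\,C_1^{2a}\,\kappa^{-2a}R^{2-2a}\Bigl(\frac{\log N}{N}\Bigr)^{a}.
\]
Then, with probability at least $1-N^{-1}$, we have
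\begin{equation}\label{eq:rate}
F(p_k)-\Finf\le\rho^k\,[F(p_0)-\Finf]+\frac{\Err}{1-\rho}
\end{equation}
for every $k\le K$ such that \eqref{eq:pl} holds at $p_0,\dots,p_{k-1}$. In particular, if \eqref{eq:pl} holds on all of $\cP_2(\cX)$, then with this probability \eqref{eq:rate} holds for all $k\le K$.
\end{theorem}
\begin{proof}
The argument is in \S\ref{pf:main}.
\end{proof}

The last sentence of Theorem~\ref{thm:main} contains the main theorem of \citet[\S4.2]{yang2020}. That theorem has the same $H_0$, $\rho$, and probability, and the same $\Err$ with an unspecified absolute constant. It further assumes that $\alpha\le1/(2L)$, that $F^*$ is three times differentiable, and that a linearization error vanishes as $\lambda\to0$. That paper fixes $\lambda$ only up to a constant factor. This makes no difference here, since multiplying \eqref{eq:lambda} by $c>0$ only replaces the constant $5$ in Theorem~\ref{thm:stat} by $4/c+c^{(\beta-1)/2}$.

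Our argument also avoids two steps of the original proof that need repair. In \S C.1 of that paper, the Hessian of $F^*$ is diagonalized in the eigenbasis of the kernel, although the two operators need not commute. In \S C.2, the factor $1-\alpha\mu(1-2\alpha L)/2$ is bounded above by $1-\alpha\mu/2$, although it is the larger of the two.

\subsection{The Global PL Condition}\label{sec:pl}

The following proposition explains why we ask for \eqref{eq:pl} only at the iterates.

\begin{proposition}[Global PL Forces a Constant Objective]\label{prop:constant}
Suppose that Assumptions~\ref{as:kernel} and~\ref{as:source} hold and that $F$ is differentiable. If \eqref{eq:pl} holds for all $p\in\cP_2(\cX)$, then $F$ is constant.
\end{proposition}
\begin{proof}
The argument is in \S\ref{pf:constant}.
\end{proof}

Under the original hypotheses, the left-hand side of \eqref{eq:rate} is therefore zero. Theorem~\ref{thm:main} is not degenerate in this way.

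\begin{example}\label{ex}
Let $\cX=\RR/\mathbb Z$ and $\psi(x)=\sin^2(\pi x)$. Take $\cH=\{c\psi:c\in\RR\}$ with $\|c\psi\|=|c|$, and let $F^*(c\psi)=(c-1)^2/2$. Writing $z=\int\psi\ud p\in(0,1)$, we have
\[
f_p=(1+z)\psi,\qquad F(p)=z+z^2/2,\qquad \Finf=0 .
\]
Assumptions~\ref{as:kernel}, \ref{as:convex}, and~\ref{as:source} hold with $(C_1,C_2,C_3)=(1,\pi,2\pi^2)$, $\kappa=8/3$, and $R$ chosen so that $B=2$. Thus $H_0=8\pi^2$. Along $t\mapsto(\id+tv)_\sharp p$, the second derivative of $F$ is $(1+z)z''+(z')^2\le5\pi^2\|v\|_p^2$, so Assumption~\ref{as:smooth} holds with $L=5\pi^2$.

On $I=[-1/4,1/4]$ we have $(\psi')^2=4\pi^2\psi(1-\psi)\ge2\pi^2\psi$. Hence \eqref{eq:pl} holds with $\mu=2\pi^2$ at every density supported in $I$. Each estimate has the form $c\psi$ with $0<c<2$. For $\alpha\le1/H_0$, a step therefore moves each $x\in I$ toward $0$ by at most $|x|/2$. So if $p_0$ is supported in $I$, then \eqref{eq:pl} holds at every iterate.
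\end{example}

\section{Conclusion}

The convergence theorem for variational transport follows from the monotonicity of $\cD F^*$, the concentration of a sample mean, and the descent inequality for inexact gradients. The proof needs one derivative of $F^*$, and it needs the PL inequality only along the trajectory. Since the global inequality fails for every nonconstant objective in this setting, the remaining task in applications is to find initial distributions from which it persists.

\appendix

\section{Proof of Main Result}

\subsection{Proofs of Theorem~\ref{thm:stat} and Lemma~\ref{lem:norm}}\label{pf:stat}

Fix the particles, and let $q$ be any density. The first-order conditions for \eqref{eq:F} and \eqref{eq:est} are $\cD F^*(f_q)=m_q$ and $\cD F^*(\tilde f)=\hat m-\lambda\tilde f$. Adding the inequality of Assumption~\ref{as:convex} to its copy with $f$ and $g$ exchanged gives $\kappa\|f-g\|_{L^2}^2\le\la\cD F^*(f)-\cD F^*(g),f-g\ra$. Hence
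\begin{equation}\label{eq:key}
\kappa\|\tilde f-f_q\|_{L^2}^2+\lambda\la\tilde f,\tilde f-f_q\ra\le\|\hat m-m_q\|\,\|\tilde f-f_q\| .
\end{equation}
Both results follow from this inequality.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $h=\tilde f-f_p$, $Z=\|\hat m-m_p\|$, and $s=\lambda/\kappa$. Define $Q\ge\|h\|$ by
\[
Q^2=\|h\|^2+s^{-1}\|h\|_{L^2}^2=\sum_i(1+\mu_i/s)\,h_i^2 .
\]
Take $q=p$ in \eqref{eq:key}, substitute $\tilde f=f_p+h$, and divide by $\lambda$. This gives $Q^2\le ZQ/\lambda+|\la f_p,h\ra|$. By the Cauchy--Schwarz inequality and the bound $t^{\beta-1}\le1+t$ at $t=\mu_i/s$,
\[
|\la f_p,h\ra|\le R\Bigl(\sum_i\mu_i^{\beta-1}h_i^2\Bigr)^{1/2}\le R\,s^{(\beta-1)/2}\,Q .
\]
Therefore
\begin{equation}\label{eq:det}
\|\tilde f-f_p\|\le Q\le Z/\lambda+R\,(\lambda/\kappa)^{(\beta-1)/2}.
\end{equation}

It remains to bound $Z$. Independence gives $\EE Z^2\le C_1^2/N$, so $\EE Z\le2\eta$ for $N\ge2$. The inequality of \citet{mcdiarmid1989} states that if a function $Z$ of $N$ independent variables changes by at most $b$ when any one variable is changed, then $\PP(Z>\EE Z+t)\le\exp(-2t^2/(Nb^2))$ for $t>0$. With $b=2C_1/N$ and $t=2\eta$, we obtain $\PP(Z>4\eta)\le N^{-2}$. Finally, the choice \eqref{eq:lambda} makes both $\eta/\lambda$ and $R(\lambda/\kappa)^{(\beta-1)/2}$ equal to $R^{1-a}(\eta/\kappa)^a$, so the theorem follows from \eqref{eq:det}.
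\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Spread each particle uniformly over a ball of radius $r$. The resulting density $q$ satisfies $\|\hat m-m_q\|\le\sqrt d\,C_2r$, by the gradient bound in \eqref{eq:embed}. Dropping the first term of \eqref{eq:key} and using $\|f_q\|\le B$, we get
\[
\lambda\|\tilde f\|\,(\|\tilde f\|-B)\le\sqrt d\,C_2r\,(\|\tilde f\|+B).
\]
Letting $r\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Let $v_k=\nabla\tilde f_k$. Lemma~\ref{lem:norm} and \eqref{eq:embed} give $\Lip(\alpha v_k)\le\alpha H_0/2\le1/2$. By Proposition~\ref{prop:push}, every iterate is a density, $\Exp_{p_k}^{-1}(p_{k+1})=-\alpha v_k$, and $W_2(p_k,p_{k+1})=\alpha\|v_k\|_{p_k}$. By Proposition~\ref{prop:grad}, the gradient $g_k=\grad F(p_k)$ equals $\nabla f_{p_k}$. Since $\alpha L\le1$, Assumption~\ref{as:smooth} yields
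\begin{equation}\label{eq:descent}
F(p_{k+1})-F(p_k)\le-\alpha\la g_k,v_k\ra_{p_k}+\frac\alpha2\|v_k\|_{p_k}^2=-\frac\alpha2\|g_k\|_{p_k}^2+\frac\alpha2\|v_k-g_k\|_{p_k}^2 .
\end{equation}

Conditionally on the earlier steps, the particles at step $k$ are independent samples from $p_k$. By \eqref{eq:embed}, Theorem~\ref{thm:stat}, and a union bound, with probability at least $1-KN^{-2}\ge1-N^{-1}$ we have
\[
\frac\alpha2\|v_k-g_k\|_{p_k}^2\le\frac\alpha2\,d\,C_2^2\,\|\tilde f_k-f_{p_k}\|^2\le\Err\qquad\text{for all }0\le k<K .
\]
On this event, whenever $k<K$ and \eqref{eq:pl} holds at $p_k$, inequality \eqref{eq:descent} gives
\[
F(p_{k+1})-\Finf\le\rho\,[F(p_k)-\Finf]+\Err .
\]
Since $\rho\in[1/2,1)$, iterating this bound proves \eqref{eq:rate}.
\end{proof}

\section{Proofs of the Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:grad}}\label{pf:grad}

\begin{proof}
We use the usual envelope argument. For $u\in C^\infty(\cX)$, formula \eqref{eq:F} shows that
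\[
t\mapsto F\bigl((\id+t\nabla u)_\sharp p\bigr)-\int f_p\bigl(x+t\nabla u(x)\bigr)\ud p(x)
\]
is at least $-F^*(f_p)$, with equality at $t=0$. Its derivative at $0$ therefore vanishes, so \eqref{eq:graddef} gives $\la\grad F(p)-\nabla f_p,\nabla u\ra_p=0$. Mollifying $f_p$ shows that $\nabla f_p$ is a tangent vector. Since smooth gradients are dense in the tangent space, $\grad F(p)=\nabla f_p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:push}}\label{pf:push}

\begin{proof}
Let $T=\id+\nabla u$ on $\RR^d$. Since $|T(x)-T(x')|\ge(1-\Lip(\nabla u))|x-x'|$, preimages of null sets under $T$ are null. Hence $q$ is a density.

For $y\in\RR^d$, the function $x\mapsto|y-x|^2/2+u(x)$ is strongly convex on $\RR^d$ and has gradient $T(x)-y$. Its minimum value $\varphi(y)$ is a bounded periodic Borel function of $y$. Taking $y=x+w$, we find that
\[
|w|^2/2\ge\varphi(x+w)-u(x),\qquad\text{with equality if and only if }w=\nabla u(x).
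\]
Evaluate this at a pair $(X,V)$ as in \eqref{eq:W}. The right-hand side has expectation $\int\varphi\ud q-\int u\ud p$ for every such pair. Thus $V=\nabla u(X)$ is the unique minimizer in \eqref{eq:W}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}\label{pf:constant}

\begin{proof}
The number $M=\sup F$ is finite, because $F(p)-F(q)\le\la f_p,m_p-m_q\ra\le2C_1B$. Fix a density $p$. Applying \eqref{eq:F} to densities that concentrate at a maximizer of $f_p$ shows that $M\ge\max f_p-F^*(f_p)$. Since $\Lip(\nabla f_p)\le H_0/2$, we also have
\[
\max f_p\ge f_p\bigl(x+2\nabla f_p(x)/H_0\bigr)\ge f_p(x)+|\nabla f_p(x)|^2/H_0
\]
for all $x$. Together with Proposition~\ref{prop:grad} and \eqref{eq:pl}, these bounds give
\[
M-F(p)\ge\int(\max f_p-f_p)\ud p\ge\frac{\|\nabla f_p\|_p^2}{H_0}\ge\frac{\mu}{H_0}\,[F(p)-\Finf].
\]
Letting $F(p)\to M$ yields $M=\Finf$.
\end{proof}

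\end{document}
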